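\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\blacksquare$\par\medskip}

\newcommand{\rcbr}{\textbf{RCbr}}
\newcommand{\rcie}{\textbf{RCie}}
\newcommand{\lfis}{\textbf{LFI}s}
\newcommand{\Lg}{\mathbf{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tn}{\tilde{\neg}}
\newcommand{\cons}{{\circ}}
\newcommand{\sneg}{{\sim}}

\begin{document}

\title{Finite-State Paraconsistent Negation with Advice:\\ Characteristic Models for RCbr and RCie, and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
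\maketitle

\begin{abstract}
The self-extensional logics \rcbr\ and \rcie, studied by Coniglio, Figallo and Testa as a basis for paraconsistent belief revision, have no finite paraconsistent algebraic models. To refute four schemas in \rcbr, those authors build an algebra of sets of integers whose definition involves every prime. We show that a single automaton with advice refutes all non-theorems. For each of the two logics we construct a B\"uchi automaton which, reading any fixed binary sequence that contains every finite word, defines a negation on $\wp(\N)$ whose valid formulas are exactly the theorems. If the sequence is computable, the resulting algebra has a decidable first-order theory. We also prove two limits. A paraconsistent negation for these logics on $\wp(\N)$ is never continuous. And no B\"uchi automaton, with any advice, captures their global consequence relation: for $n\geq 7$ coprime to $6$, an explicit globally satisfiable set of premises in $n$ variables requires at least $(n-1)/2$ states.
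\end{abstract}

\section{Introduction}

Carnielli, Coniglio and Fuenmayor~\cite{CCF} showed that several Logics of Formal Inconsistency (\lfis) remain paraconsistent when replacement of equivalents is imposed. The resulting systems are interpreted in Boolean algebras with additional operators, called BALFIs. Coniglio, Figallo and Testa~\cite{CFT} brought this method to belief revision. In order that strongly rejecting a sentence be the same as strongly accepting its negation, and conversely, they require both laws of double negation. This leads to the logic \rcbr\ and its extension \rcie.

Double negation makes models hard to find. Coniglio and Mallea~\cite{CM} prove the finite model property for the basic logic \textbf{RmbC} and many of its extensions, but observe that the two laws together exclude finite paraconsistent models. The closest earlier work therefore consists of the two models over $\wp(\Z)$ given in~\cite{CFT}. The first shows that \rcie\ is paraconsistent. The second, $\B_{mod}$, uses congruences modulo all primes to refute in \rcbr\ the schemas
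\[
\cons\cons\alpha,\qquad \cons\alpha\to\cons\cons\alpha,\qquad
(\alpha\land\cons\alpha)\to\cons\cons\alpha,\qquad
(\neg\alpha\land\cons\alpha)\to\cons\cons\alpha .
\]
Their failure is what allows a belief in the consistency of $\alpha$ to be retracted. It is natural to ask how much a single explicit model of this kind can refute, and how simple its negation can be.

This paper measures simplicity by memory. We construct a BALFI over $\wp(\N)$ that refutes \emph{every} non-theorem of \rcbr, and whose negation is recognized by a finite automaton reading one fixed auxiliary sequence, the \emph{advice}. Any binary sequence containing all finite words serves as advice. The same is done for \rcie\ (Theorem~\ref{main}).

The obvious route to such a model would be to embed in it every finite fragment of every BALFI. We prove that this is impossible with a bounded number of states, whatever the advice (Theorem~\ref{lower}). Consequently, the main theorem does not extend to global consequence. Our construction embeds only fragments of the free algebra. It rests on a lemma which says that arbitrarily many copies of a five-state automaton, each reading a different function of the outputs of the earlier ones, can be steered independently by a common list of instructions (Lemma~\ref{trans}).

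\section{Formal Background}

Formulas are built with $\land,\lor,\to,\neg,\cons$. The logic \rcbr\ extends positive classical logic by the axioms
\[
\alpha\lor\neg\alpha,\qquad \cons\alpha\to(\alpha\to(\neg\alpha\to\beta)),\qquad
\cons\alpha\lor(\alpha\land\neg\alpha),\qquad \alpha\leftrightarrow\neg\neg\alpha
\]
and by replacement of provable equivalents under $\neg$ and $\cons$. In \rcie\ the third axiom is strengthened to $\neg\cons\alpha\to(\alpha\land\neg\alpha)$. Throughout, $\Lg$ is one of these two logics. Derivability from premises is local: $\Gamma\vdash_\Lg\varphi$ means that $\varphi$, or some $(\gamma_1\land\dots\land\gamma_k)\to\varphi$ with all $\gamma_i\in\Gamma$, is a theorem. Thus the theorems determine $\vdash_\Lg$.

A \emph{BALFI for \rcbr} is a Boolean algebra, with operations $\sqcap,\sqcup,-$, expanded by operators such that
\[
x\sqcup\tn x=1,\qquad \tn\tn x=x,\qquad \tilde{\cons}x=-(x\sqcap\tn x).
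\]
It is a \emph{BALFI for \rcie} if also $\tn(x\sqcap\tn x)=-(x\sqcap\tn x)$. These definitions are equivalent to those of~\cite{CFT}. Note that $\tn$ determines $\tilde{\cons}$, that $\tn0=1$ and $\tn1=0$, and that $\sneg\alpha:=\neg\alpha\land\cons\alpha$ denotes the Boolean complement. A formula is \emph{valid} in a BALFI if every valuation gives it the value $1$. We need only one result from~\cite{CFT}.

\begin{theorem}[{\cite[Section~3]{CFT}}]\label{compl}
A formula is a theorem of $\Lg$ iff it is valid in every BALFI for $\Lg$.
\end{theorem}

We identify subsets of $\N$ with binary sequences, and write $X^c$ for the complement of $X$. The next definition is an instance of the usual notion of automaton with advice; see~\cite{KRSZ}.

\begin{definition}
Let $P$ be an infinite word over a finite alphabet. A BALFI over $\wp(\N)$ is \emph{finite-state with advice $P$} if some nondeterministic B\"uchi automaton, reading $P$, $X$ and $Y$ in parallel, accepts exactly when $Y=\tn X$. If $P$ is constant, we say \emph{without advice}.
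\end{definition}

By B\"uchi's theorem~\cite{Buc}, a formula of monadic second-order logic (MSO) over $(\N,<)$ with free set variables can be effectively converted into an equivalent automaton. It therefore suffices to give MSO definitions. An infinite word is \emph{disjunctive} if every finite word over its alphabet occurs in it, and hence occurs infinitely often. The concatenation of all binary words, ordered by length and then lexicographically, is a computable example.

\section{Partial negations and their extensions}

To refute a formula, only finitely many values of $\tn$ matter. This section shows how to supply the remaining values, and then identifies the finite configurations that have to be realized.

\begin{definition}
A \emph{partial negation} on $\wp(W)$ is an involution $\mu$ of a family $D\subseteq\wp(W)\setminus\{\emptyset,W\}$ such that $X\cup\mu X=W$ for all $X\in D$. It is \emph{separated} if, for every $X\in D$, neither $X\cap\mu X$ nor its complement belongs to $D$. An \emph{embedding} of $\mu$ in a BALFI $\B$ is an injective Boolean homomorphism $e:\wp(W)\to\B$ with $\tn e(X)=e(\mu X)$ for all $X\in D$.
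\end{definition}

We cannot just use complementation outside $D$: if $X\notin D$ and $X^c\in D$, the complement of $X$ already has a partner. As in the models of~\cite{CFT}, the conflict is pushed along an infinite chain. Here the chains are chosen so that an automaton can follow them.

Fix $r\geq2$, and put $X^{(0)}=\{ri+j: i\in X,\ 0\leq j<r\}$ for $X\subseteq\N$. Let $X$ be infinite and coinfinite, and let $n\geq1$. Obtain $X^{(n)}$ from $X^{(0)}$ by adding $ri$ for the first $n$ numbers $i\notin X$. Obtain $X^{(-n)}$ by removing $ri$ for the first $n$ numbers $i\in X$. For all $n\in\Z$, the set $X^{(n)}$ is infinite, determines $X$ and $n$, and has complement $(X^c)^{(-n)}$.

\begin{lemma}\label{ext}
Let $\mu$ be a partial negation on $\wp(\N)$ whose domain $D$ consists of infinite, coinfinite sets. There is a BALFI $\B_\mu$ for \rcbr\ over $\wp(\N)$ in which $X\mapsto X^{(0)}$ embeds $\mu$. If $\mu$ is separated, $\B_\mu$ is a BALFI for \rcie. The negation of $\B_\mu$ is defined by a fixed MSO formula from the relation $\{(X^{(0)},(\mu X)^{(0)}):X\in D\}$.
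\end{lemma}
\begin{proof}
Form the following pairs:
\begin{itemize}
\item[(a)] $X^{(0)}$ and $(\mu X)^{(0)}$, for $X\in D$;
\item[(b)] $X^{(-n)}$ and $(X^c)^{(n+1)}$, for $X\notin D$ with $X^c\in D$, and $n\geq0$.
\end{itemize}
No set lies in two different pairs, and each pair has union $\N$. The family of paired sets is closed under complement. Indeed, $X^{(0)}$ is paired iff $X\in D$ or $X^c\in D$. The other paired sets are the mutually complementary $X^{(-n)}$ and $(X^c)^{(n)}$, with $X$ as in (b) and $n\geq1$. Let $\tn$ exchange the members of each pair and complement every other set. This gives a BALFI for \rcbr.

Each set $Z\cap\tn Z$ is empty, a singleton, or of the form $(X\cap\mu X)^{(0)}$. If $\mu$ is separated, none of these is paired, so the equation for \rcie\ holds.

Finally, the first member of a pair (b) results from $X^{(0)}$ by deleting all multiples of $r$ below some bound. The second member is the complement of the first, together with the least multiple of $r$ in the first. These conditions are expressible in MSO.
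\end{proof}

\begin{corollary}\label{fin}
Every partial negation on $\wp(\Z_n)$ embeds in a finite-state BALFI for \rcbr\ without advice. If it is separated, this can be taken to be a BALFI for \rcie.
\end{corollary}
\begin{proof}
Replace each element of $\Z_n$ by its residue class in $\N$, and apply Lemma~\ref{ext} to the resulting finite list of pairs of periodic sets.
\end{proof}

\begin{example}\rm
On $\wp(\Z_4)$, pair $\{0,1\}$ with $\{0,2,3\}$, and $\{1,2,3\}$ with $\{0,1,2\}$. If $p$ has value $\{0,1\}$, then $p\land\cons p$, $\neg p\land\cons p$ and $\cons\cons p$ have values $\{1\}$, $\{2,3\}$ and $\{0,3\}$. Hence the four schemas of the Introduction fail in a finite-state BALFI without advice.
\end{example}

Now let $\Omega=\{0,1\}^v\times\{0,1\}^n$, with points written $(a,q)$. Let $\mathsf a_i$ and $\mathsf q_k$ be the sets of points with $a_i=1$ and $q_k=1$, respectively. These sets freely generate the Boolean algebra $\wp(\Omega)$.

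\begin{definition}
A \emph{tower} is a sequence $x_1,\dots,x_n$ of nonempty proper subsets of $\Omega$, with $n\geq1$, such that:
\begin{itemize}
\item[(i)] membership of $(a,q)$ in $x_k$ depends only on $a,q_1,\dots,q_{k-1}$;
\item[(ii)] putting $y_k=x_k^c\cup\mathsf q_k$, the sets $x_1,y_1,\dots,x_n,y_n$ are pairwise distinct.
\end{itemize}
We identify the tower with the partial negation that exchanges each $x_k$ with $y_k$.
\end{definition}

The following lemma is a form of the familiar step-by-step description of free algebras.

\begin{lemma}\label{tower}
If $\nvdash_\Lg\varphi$, there is a tower, separated when $\Lg=\rcie$, such that $\varphi$ fails in every BALFI for $\Lg$ in which the tower embeds.
\end{lemma}
\begin{proof}
Eliminating $\cons$, regard $\varphi$ as a term in $\neg$ and the Boolean operations, with variables $p_1,\dots,p_v$. After conjoining $p_1\lor\neg p_1$, we may assume that $\neg p_1$ occurs in it. In order of size, assign to each subterm $\psi$ a Boolean combination $[\psi]$ of free generators $\mathsf a_i,\mathsf q_k$. Put $[p_i]=\mathsf a_i$, and let $[\cdot]$ commute with the Boolean operations. To define $[\neg\psi]$, let $z=[\psi]$ and suppose that $x_1,\dots,x_{k-1}$ have been introduced.
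\begin{itemize}
\item If $z$ is one of $x_j,y_j$ with $j<k$, let $[\neg\psi]$ be the other.
\item If $z$ is empty or full, let $[\neg\psi]=z^c$. When $\Lg=\rcie$, do the same if $z$ or $z^c$ equals $d_j:=x_j\cap y_j$ for some $j<k$.
\item Otherwise, introduce $x_k=z$ and let $[\neg\psi]=y_k$.
\end{itemize}
The sets $y_k,d_k,d_k^c$ depend on $q_k$, unlike $x_k$ and the sets of smaller index. They are distinct, since $\emptyset\neq d_k\subsetneq y_k$. Together with the case distinction, this shows that we obtain a tower, separated when $\Lg=\rcie$.

Let $\B$ be a BALFI for $\Lg$, and let $e:\wp(\Omega)\to\B$ be a Boolean homomorphism with $\tn e(x_k)=e(y_k)$ for all $k$. By induction, the valuation $h(p_i)=e(\mathsf a_i)$ satisfies $h(\psi)=e([\psi])$ for each subterm $\psi$. Every valuation $h$ of the $p_i$ arises in this way: put $e(\mathsf a_i)=h(p_i)$ and, recursively, $e(\mathsf q_k)=\tn e(x_k)$. By Theorem~\ref{compl}, it follows that $[\varphi]\neq\Omega$. Hence $h(\varphi)\neq1$ whenever $e$ is injective.
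\end{proof}

By Corollary~\ref{fin}, each non-theorem thus has a finite-state countermodel without advice. However, the automaton depends on the formula. The next two sections remove that dependence.

\section{A transitivity lemma for five-state automata}

In a tower, the bit $q_k$ is an output of negation applied to $x_k$, and $x_k$ depends on the earlier outputs. If negation is computed by one automaton, we have $n$ copies of it feeding one another. We want them to produce every vector $q$, although no copy knows its own index.

The use of instructions that select one of two permutations of five states comes from Barrington's branching programs~\cite{Bar}. The statement needed here is different, and resembles level transitivity for groups generated by automata (see~\cite{BS} for these groups).

Let $S=\{0,1,2,3,4\}$, and for $s\in S^n$ let $\bar s\in\{0,1\}^n$ be its reduction modulo $2$. Let $A$ be a nonempty finite set, and let $b_1,\dots,b_n:A\times\{0,1\}^n\to\{0,1\}$ be such that $b_k(a,q)$ depends only on $a,q_1,\dots,q_{k-1}$. A \emph{move} is a triple $(a,\pi_0,\pi_1)$, where $a\in A$ and $\pi_0,\pi_1$ are permutations of $S$. It sends $s\in S^n$ to the vector $s'$ given by
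\[
s'_k=\pi_{b_k(a,\bar s)}(s_k)\qquad(1\leq k\leq n).
\]
We say that this application of the move \emph{visits} $(a,\bar s)$.

\begin{lemma}\label{trans}
If $b_1,\dots,b_n$ are pairwise distinct, every vector of $S^n$ can be sent to every other by a finite sequence of moves.
\end{lemma}
\begin{proof}
For each $k\leq n$, a move acts on the first $k$ coordinates. This action is a permutation of $S^k$, since it can be inverted one coordinate at a time. So the sequences of moves induce a group $G_k$ of permutations of $S^k$. We prove by induction that $G_k$ is transitive, the case $k=0$ being trivial. Call a move \emph{uniform} if $\pi_0=\pi_1$.

Let $O$ be the $G_k$-orbit of the zero vector. Its fibres over $S^{k-1}$ all have the same size, because $G_{k-1}$ is transitive. The fibre over the zero vector contains $0$, and uniform moves show that it is invariant under every permutation fixing $0$. Hence it is $S$ or $\{0\}$. In the first case we are done. In the second, $O$ is the graph of a function $\sigma:S^{k-1}\to S$, and
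\begin{equation}\label{equiv}
\sigma(s')=\pi_{b_k(a,\bar s)}(\sigma(s))
\end{equation}
whenever $(a,\pi_0,\pi_1)$ sends $s$ to $s'$. We derive a contradiction.

Let $m<k$ be least such that neither $\sigma(s)$ nor $b_k(a,\bar s)$ depends on a coordinate of $s$ beyond the $m$-th. Uniform moves show that $\sigma$ is not constant, so $m\geq1$. We may write $\sigma(u,t)$, $b_k(a,u,t)$ and $b_m(a,u)$, with $u\in S^{m-1}$ and $t\in S$.

\medskip\noindent\emph{Step 1: two types.} Let $T=\{2,3,4\}$ and $u\in\{0,1\}^{m-1}$. The uniform move given by the transposition $(3\,4)$ fixes $(u,2)$, so $\sigma(u,2)\in\{0,1,2\}$. Applying the other uniform permutations of $T$, we find that $u$ has one of two types:
\begin{itemize}
\item[(I)] $\sigma(u,t)=t$ for all $t\in T$;
\item[(II)] $\sigma(u,\cdot)$ is constant on $T$, with value $0$ or $1$.
\end{itemize}

\noindent\emph{Step 2: $b_k$ does not depend on $t$.} Let $a\in A$ and $t\in T$. If $u$ has type (I), use the move with $\pi_0=\mathrm{id}$ and $\pi_1=(2\,3\,4)$. It fixes $u$, and (\ref{equiv}) becomes $\pi_{b_m(a,u)}(t)=\pi_{b_k(a,u,t)}(t)$. Therefore
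\begin{equation}\label{same}
b_k(a,u,t)=b_m(a,u).
\end{equation}
If $u$ has type (II), with value $c$, use the move with $\pi_0=\mathrm{id}$ and $\pi_1=(0\,1)$. It sends $(u,t)$ to $(u',t)$, where $u'\in\{0,1\}^{m-1}$ does not depend on $t$. By (\ref{equiv}),
\[
\sigma(u',t)=\big(c+b_k(a,u,t)\big)\bmod2 .
\]
So $u'$ has type (II), and $b_k(a,u,t)$ is the same for all $t\in T$. Since $T$ contains both parities and $u$ ranges over all parity vectors, $b_k$ does not depend on the $m$-th coordinate at all. Moreover, some $u$ has type (II), for otherwise (\ref{same}) would give $b_k=b_m$.

\medskip\noindent\emph{Step 3: $\sigma$ does not depend on $t$.} For arbitrary $(u,t)\in S^m$, let $\kappa(u,t)$ be the number of $t'\in S$ with $\sigma(u,t')=\sigma(u,t)$. By Step~2, for a given move and a given $u$, equation (\ref{equiv}) reads $\sigma(u',\pi(t))=\pi'(\sigma(u,t))$, where $u'$ and the permutations $\pi,\pi'$ do not depend on $t$. Thus moves preserve $\kappa$. Since $G_m$ is transitive, $\kappa$ is constant, and so its value divides $5$. A vector of type (II) shows that this value is at least $3$. Hence it is $5$, and $\sigma$ does not depend on $t$.

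Steps 2 and 3 contradict the minimality of $m$.
\end{proof}

Before dealing with double negation, we apply the lemma to an operator subject to no equations. Recall that the modal logic $\mathbf E$ is the logic of all Boolean algebras with one arbitrary unary operation $\Box$. Fix a disjunctive word whose alphabet consists of the pairs $(\pi_0,\pi_1)$ and a symbol $\#$. Given $X\subseteq\N$, start in state $0$. At position $i$, put $i$ in $\Box X$ iff the current state is odd. Then return to state $0$ if the letter is $\#$, and otherwise apply $\pi_1$ if $i\in X$ and $\pi_0$ if $i\notin X$.

\begin{proposition}\label{E}
The formulas valid in $(\wp(\N),\Box)$ are exactly the theorems of $\mathbf E$.
\end{proposition}
\begin{proof}
Soundness is immediate. Given a non-theorem $\varphi$, proceed as in Lemma~\ref{tower}, now putting $[\Box\psi]=\mathsf q_k$ when $[\psi]=x_k$, and introducing a new $x_k$ whenever $[\psi]$ is not yet listed. As before, $[\varphi]\neq\Omega$. Apply Lemma~\ref{trans} to the indicator functions of the $x_k$. We obtain a sequence of moves which, starting at the zero vector, visits a point outside $[\varphi]$. Find an occurrence of $\#$ followed by the corresponding pairs of permutations, and there give the variables the values $a$ prescribed by the moves. Along this occurrence, the runs on the values of $x_1,\dots,x_n$ follow the moves. So $\varphi$ is false at one of its positions.
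\end{proof}

\section{A characteristic model using one automaton}

An involution cannot discard information, whereas the operator of Proposition~\ref{E} does. We shall therefore replace each position by a finite array. Its last position plays the role of the original one, and the rest keeps a record of what has been erased.

A \emph{row} is a finite nonempty interval of positions, and a \emph{cell} is a finite nonempty sequence of consecutive rows. Given a subset $X$ of a cell, a row is \emph{full} if it is contained in $X$, and \emph{empty} if it is disjoint from $X$. The \emph{last bit} of $X$ is $1$ if $X$ contains the last position of the cell, and $0$ otherwise.

\begin{definition}
The partial map $g$ on the subsets of a cell is given by the following clauses, and is undefined in all other cases.
\begin{itemize}
\item[(g1)] If the last two rows are full, find the first row from which all rows are full. Keep it, and empty all later rows.
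\item[(g2)] If the last row is empty, and the last two positions of the last nonempty row lie in $X$, delete the first point of the longest final segment of that row contained in $X$.
\item[(g3)] If $X=\emptyset$, or the last row is empty and the last position of the last nonempty row is not in $X$, let $g(X)=X$.
\end{itemize}
\end{definition}

In a cell with $\ell$ rows of length $\ell$, call $X$ \emph{$k$-tame} if two conditions hold: the rows after the $k$-th are all full or all empty; and, in each row, the positions after the $k$-th are all inside or all outside $X$. The $k$-tame sets form a Boolean algebra, which increases with $k$.

\begin{lemma}\label{cell}
(1) The map $g$ is injective. When $g(X)$ is defined, it is a subset of $X$ with last bit $0$.\\
(2) In an $\ell\times\ell$ cell, if $X$ is $k$-tame and $k\leq\ell-2$, then $g(X)$ is defined and $(k+1)$-tame.
\end{lemma}
\begin{proof}
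(1) Only injectivity needs an argument. Consider the last nonempty row of $g(X)$. In case (g1) it is full. In case (g2) it is not full, but its last position is in $g(X)$. In case (g3) it does not exist, or its last position is not in $g(X)$. So $g(X)$ determines the case. We recover $X$ by filling the later rows, by restoring the point just before the final segment, or by doing nothing.

(2) The last two rows are both full or both empty, and the last two positions of each row agree. So one of the clauses applies. The row kept in (g1) has index at most $k+1$, and the point deleted in (g2) has index at most $k+1$ in its row.
\end{proof}

A \emph{round} is a finite nonempty sequence of consecutive cells, each labelled by a pair $(\pi_0,\pi_1)$ of permutations of $S$ and by a \emph{test bit}. The round itself carries a \emph{tag}, $1$ or $2$. A \emph{program} $w$ is a finite nonempty sequence of consecutive rounds, and $W_w$ denotes its set of positions. We write programs as words over a fixed finite alphabet $\Lambda$. The letter at a position says whether a row, a cell or a round ends there, and gives the corresponding labels.

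The \emph{run} of a set $X\subseteq W_w$ starts in state $0$. If it enters a cell $C$ in state $s$, it leaves in state $\pi_b(s)$, where $b$ is the last bit of $X\cap C$. Define
\[
N_w(X)\cap C=
\begin{cases}
C\setminus X&\text{if $s$ is even,}\\
C\setminus g(X\cap C)&\text{if $s$ is odd,}
\end{cases}
\]
provided that all the required values of $g$ exist. By Lemma~\ref{cell}(1), $X\cup N_w(X)=W_w$. The partial map $N_w$ is injective, because $X$ and its run can be recovered from $N_w(X)$ one cell at a time.

To obtain an involution, we must decide for each set whether to apply $N_w$ or its inverse. The tags serve this purpose. Say that $X$ \emph{has tag $t$} if there is a round with tag $t$ in each of whose cells the last bit of $X$ equals the test bit.

\begin{definition}
A pair $(X,Y)$ of nonempty proper subsets of $W_w$ is \emph{admissible} if $Y=N_w(X)$, the set $X$ has tag $1$ but not tag $2$, and $Y$ has tag $2$ but not tag $1$. When $\Lg=\rcie$, we also require that $X\cap Y\neq\emptyset$ and that neither $X\cap Y$ nor its complement has a tag.
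\end{definition}

By the conditions on tags and the injectivity of $N_w$, no set occurs in two admissible pairs. Exchanging the members of each admissible pair therefore gives a partial negation $\mu_w$, which is separated when $\Lg=\rcie$. One MSO formula defines the relation $Y=\mu_wX$ in all programs. Indeed, $g$ and the tags are first-order definable from the order and the letters, and a run is described by five sets of positions.

\begin{lemma}\label{real}
For every tower, separated when $\Lg=\rcie$, there are a program $w$ and an injective Boolean homomorphism $e:\wp(\Omega)\to\wp(W_w)$ such that $\mu_w e(x_k)=e(y_k)$ for all $k$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{trans} with $A=\{0,1\}^v$ and with $b_k$ the indicator function of $x_k$. It yields a sequence of moves, starting at the zero vector, made of $2n$ consecutive portions, each of which visits every point of $\Omega$. Assign one portion to each of the sets $x_1,y_1,\dots,x_n,y_n$.

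Replace each move $(a,\pi_0,\pi_1)$ by an $(n+1)\times(n+1)$ cell labelled $(\pi_0,\pi_1)$. Its test bit is $1$ iff the visited point belongs to the set assigned to the portion. The portions become rounds, with tag $1$ for the $x_k$ and tag $2$ for the $y_k$. This defines $w$. When discussing a cell, we write $a$ for the first component of its move and $s$ for the vector to which that move is applied.

Let $e(\mathsf a_i)$ be the union of the cells with $a_i=1$. We define $e(\mathsf q_k)$ recursively so that, in each cell, it is $k$-tame and has last bit $\bar s_k$. Suppose this has been done for all indices below $k$. Then $X_k=e(x_k)$ is already determined. In each cell it is $(k-1)$-tame and has last bit $b_k(a,\bar s)$. Comparing the definitions of runs and moves, we see that the run of $X_k$ enters each cell in state $s_k$. By Lemma~\ref{cell}(2), $N_w(X_k)$ is defined.

Let $e(\mathsf q_k)$ agree with $N_w(X_k)$ on the cells where $s_k$ is odd, and be empty on the others. By Lemma~\ref{cell}, it has the required properties, and
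\[
e(y_k)=X_k^c\cup e(\mathsf q_k)=N_w(X_k).
\]

For every $z\subseteq\Omega$, the last bit of $e(z)$ in a cell is now $1$ iff $(a,\bar s)\in z$. Each round visits all of $\Omega$. Hence $e$ is injective, $e(z)$ has tag $1$ iff $z$ is some $x_k$, and $e(z)$ has tag $2$ iff $z$ is some $y_k$. It follows that each pair $(e(x_k),e(y_k))$ is admissible. When $\Lg=\rcie$, the additional requirement holds because $x_k\cap y_k=x_k\cap\mathsf q_k\neq\emptyset$ and the tower is separated.
\end{proof}

It remains to let the advice supply all programs at once.

\begin{theorem}\label{main}
Let $\Lg\in\{\rcbr,\rcie\}$. There is a B\"uchi automaton which, with any disjunctive binary sequence $P$ as advice, recognizes the negation of a BALFI $\B_{\Lg,P}$ for $\Lg$ over $\wp(\N)$ such that, for every formula $\varphi$,
\[
\vdash_\Lg\varphi\quad\text{iff}\quad\varphi\text{ is valid in }\B_{\Lg,P}.
\]
\end{theorem}
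\begin{proof}
Fix $r\geq2$ and a surjection $\{0,1\}^r\to\Lambda\cup\{\#\}$. Cutting $P$ into blocks of length $r$ gives a word $P'$ over $\Lambda\cup\{\#\}$. This word is disjunctive. Indeed, if the length of a binary word $u$ is divisible by $r$, any occurrence of $(u0)^r$ contains an occurrence of $u$ starting at a multiple of $r$.

A \emph{segment} is an interval of positions of $P'$ that carries a program and is flanked by two symbols $\#$. Distinct segments are disjoint. A set \emph{splits} a segment if it contains some but not all of its positions. Let $D$ consist of the sets $X\subseteq\N$ such that:
\begin{itemize}
\item $X$ splits infinitely many segments;
\item whenever $X$ splits a segment carrying $w$, its restriction to that segment lies in the domain of $\mu_w$.
\end{itemize}
For $X\in D$, obtain $\mu X$ by applying the appropriate $\mu_w$ on each segment that $X$ splits, and complementing everywhere else.

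The sets $X$ and $\mu X$ split the same segments. So $\mu$ is a partial negation, and the members of $D$ are infinite and coinfinite. When $\Lg=\rcie$, both $X\cap\mu X$ and its complement split those segments too, with restrictions outside the domain of $\mu_w$. Thus $\mu$ is then separated.

Let $\B_{\Lg,P}$ be the BALFI $\B_\mu$ of Lemma~\ref{ext}, formed with the same $r$. Represent position $i$ of $P'$ by position $ri$ of $P$. Then the relation $\{(X^{(0)},(\mu X)^{(0)}):X\in D\}$ is defined from $P$ by an MSO formula that does not depend on $P$. The same is therefore true of the negation, and B\"uchi's theorem gives the automaton.

Theorems are valid in $\B_{\Lg,P}$ by Theorem~\ref{compl}. Suppose $\nvdash_\Lg\varphi$. Take a tower as in Lemma~\ref{tower}, and then $w$ and $e$ as in Lemma~\ref{real}. Infinitely many segments carry $w$. For $z\subseteq\Omega$, let $e'(z)\subseteq\N$ be a copy of $e(z)$ on each of these segments. Outside them, let $e'(z)$ contain every position if $(0,0)\in z$, and none otherwise. Then $e'$ is an injective Boolean homomorphism. The point $(0,0)$ lies in exactly one of $x_k$ and $y_k$, so $\mu e'(x_k)=e'(y_k)$. Hence $z\mapsto e'(z)^{(0)}$ embeds the tower in $\B_{\Lg,P}$, and $\varphi$ fails there.
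\end{proof}

In particular, a finite belief base is non-trivial in $\Lg$ iff its members are jointly true at some point of this one model, under some valuation. Statements that quantify over all propositions of the model can also be decided.

\begin{corollary}
If $P$ is computable and disjunctive, the first-order theory of $\B_{\Lg,P}$ is decidable.
\end{corollary}
\begin{proof}
A first-order sentence about the algebra translates into an MSO sentence about $(\N,<,P)$. The decidability of such sentences is known (cf.~\cite{BK}), and we recall the argument. By~\cite{Buc,McN}, it suffices to find the states that a given deterministic automaton visits infinitely often on $P$. Treating the states in turn, one builds a word that leads every state into a terminal strongly connected component. Similarly, there is a word that, from every state of such a component, passes through all its states. Both words occur infinitely often in $P$. So the required set is the terminal component that the run enters, and this is found by simulation.
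\end{proof}

\section{Limits of finite-state semantics}

The operator for $\mathbf E$ in Proposition~\ref{E} produces its output while reading its input, whereas the negation of Theorem~\ref{main} consults the whole input. This difference is unavoidable, for the same reason that finite paraconsistent models do not exist.

\begin{proposition}\label{cont}
Consider a BALFI for \rcbr\ over $\wp(\N)$ whose negation is continuous, that is, each bit of $\tn X$ is determined by a finite initial segment of $X$. Then $\tn X=X^c$ for every $X$.
\end{proposition}
\begin{proof}
The map $f(X)=(\tn X)^c$ is injective and satisfies $f(X)\subseteq X$. By induction on cardinality, it fixes every finite set. Finite sets are dense, so $f$ is the identity.
\end{proof}

The second limit concerns the global, or truth-preserving, consequence relation of~\cite[Section~6]{CCF}. A set $\Gamma$ is \emph{globally satisfied} by a valuation that gives all its members the value $1$. A formula is a \emph{global consequence} of $\Gamma$ in a class of BALFIs if it has value $1$ under every such valuation in a member of the class.

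Let $n\geq7$ be coprime to $6$, and take variables $p_i$ for $i\in\Z_n$. Let $\Delta_n$ consist of $\bigvee_i p_i$, the formulas $\sneg(p_i\land p_{i'})$ for $i\neq i'$, and
\[
\neg\sneg(p_{i-j}\lor p_{i+j})\ \leftrightarrow\ (p_{i-j}\lor p_i\lor p_{i+j})
\qquad\Big(i\in\Z_n,\ 1\leq j\leq\frac{n-1}{2}\Big).
\]

\begin{theorem}\label{lower}
Let $n\geq7$ be coprime to $6$.\\
(1) $\Delta_n$ is globally satisfied in a finite-state BALFI for \rcie\ without advice.\\
(2) If $\Delta_n$ is globally satisfied in a finite-state BALFI for \rcbr, with any advice, then the automaton has at least $(n-1)/2$ states.
\end{theorem}
\begin{proof}
(1) Pair $U_{ij}=\Z_n\setminus\{i-j,i+j\}$ with $V_{ij}=\{i-j,i,i+j\}$. The elements outside $U_{ij}$ sum to $2i$, and those of $V_{ij}$ sum to $3i$. So each of these sets determines $i$, and then $j$. The sets $U_{ij}$, $V_{ij}$, $U_{ij}\cap V_{ij}$ and $(U_{ij}\cap V_{ij})^c$ have the distinct sizes $n-2$, $3$, $1$ and $n-1$. Hence we have a separated partial negation. Embed it by Corollary~\ref{fin}, and interpret $p_i$ by the image of $\{i\}$.

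(2) Put $m=(n-1)/2$. The values $A_i$ of the $p_i$ are disjoint and cover $\N$. Let $I\subseteq\N$, and suppose that $M=\{i:A_i\cap I\neq\emptyset\}$ has at most $m$ elements. For $i\in M$, the $m$ pairs $\{i-j,i+j\}$ are disjoint and omit $i$, so one of them avoids $M$. For this pair, the set $X_i=(A_{i-j}\cup A_{i+j})^c$ satisfies
\begin{equation}\label{cut}
I\subseteq X_i\qquad\text{and}\qquad \tn X_i\cap I=A_i\cap I\neq\emptyset .
\end{equation}
If at most $m$ of the $A_i$ were nonempty, we could take $I=\N$ and conclude that $\tn\N\neq\emptyset$, which is false. Therefore some finite initial segment $I$ meets exactly $m$ of the $A_i$.

For each of these $m$ indices $i$, choose an accepting run on $(X_i,\tn X_i)$. Suppose that the runs for $i\neq i'$ are in the same state after reading $I$. Follow the first run on $I$ and the second afterwards. Both read the same advice, and $X_i$ and $X_{i'}$ agree on $I$. So we obtain an accepting run on a pair $(X_{i'},Y)$ with $Y\cap I=A_i\cap I$. By (\ref{cut}), $Y\neq\tn X_{i'}$, a contradiction. The $m$ states are thus distinct.
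\end{proof}

\begin{corollary}
No finite-state BALFI for $\Lg$ over $\wp(\N)$, with any advice, has the same global consequence relation as the class of all BALFIs for $\Lg$, even for finite sets of premises.
\end{corollary}
\begin{proof}
If the automaton has $c$ states, choose $n\geq7$ coprime to $6$ with $n>2c+1$. By Theorem~\ref{lower}(2), a fresh variable is a global consequence of $\Delta_n$ in the given BALFI. By Theorem~\ref{lower}(1), it is not one in the class of all BALFIs for $\Lg$.
\end{proof}

\section{Conclusion}

The countermodel of~\cite{CFT} can be improved from four schemas to all non-theorems, with a negation recognized by one automaton with advice. In algebraic terms, $\B_{\Lg,P}$ generates the variety of BALFIs for $\Lg$. The improvement stops there in two respects. The negation cannot be continuous, and no finite-state BALFI over $\wp(\N)$ generates that class as a quasivariety.

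We have not determined whether the advice can be removed. Each non-theorem fails in some finite-state BALFI without advice, but our single model relies on the advice to deliver instructions to sets that are constant on long intervals. Whether \rcbr\ has a characteristic finite-state model without advice remains open.

\begin{thebibliography}{9}

\bibitem{Bar} D.~A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$. \emph{Journal of Computer and System Sciences} 38:150--164, 1989.

\bibitem{BS} L.~Bartholdi and P.~V. Silva. Groups defined by automata. arXiv:1012.1531, 2010.

\bibitem{BK} V.~Berth\'e, T.~Karimov, J.~Nieuwveld, J.~Ouaknine, M.~Vahanwala and J.~Worrell. On the decidability of monadic theories of arithmetic predicates. arXiv:2405.07953, 2024.

\bibitem{Buc} J.~R. B\"uchi. On a decision method in restricted second order arithmetic. In \emph{Logic, Methodology and Philosophy of Science}, pages 1--11. Stanford University Press, 1962.

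\bibitem{CCF} W.~Carnielli, M.~E. Coniglio and D.~Fuenmayor. Logics of Formal Inconsistency enriched with replacement: an algebraic and modal account. \emph{The Review of Symbolic Logic} 15, 2022. arXiv:2003.09522.

\bibitem{CFT} M.~E. Coniglio, M.~Figallo and R.~R. Testa. Paraconsistent belief revision: a replacement-enriched LFI for epistemic entrenchment. arXiv:2412.06117, 2024.

\bibitem{CM} M.~E. Coniglio and H.~F. Mallea. Self-extensional logics of formal inconsistency: decidability and limits for paraconsistency. arXiv:2608.28443, 2026.

\bibitem{KRSZ} A.~Kruckman, S.~Rubin, J.~Sheridan and B.~Zax. A Myhill--Nerode theorem for automata with advice. arXiv:1210.2462, 2012.

\bibitem{McN} R.~McNaughton. Testing and generating infinite sequences by a finite automaton. \emph{Information and Control} 9:521--530, 1966.

\end{thebibliography}

\end{document}
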